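\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{assumption}{Assumption}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\A}{\mathcal A}
\newcommand{\K}{\mathcal K}
\newcommand{\M}{\mathcal M}
\newcommand{\E}{\mathbb E}
\newcommand{\wi}{\|w\|_\infty}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The Price of Both Worlds in Online Control:\\ Strict Competitive Ratio and Policy Regret}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how much regret a linear-quadratic controller must accept in order to be competitive with the offline optimum. Goel, Agarwal, Singh and Hazan combined low regret with the optimal competitive ratio $\alpha^*$, for bounded perturbations and up to an additive term that grows with the horizon $T$. We give a controller with ratio $\alpha^*+\varepsilon$ and \emph{no additive term}, on \emph{all} perturbation sequences. Its regret is $O(\log T+1/\varepsilon)$ against linear policies and $O(\log^2T+1/\varepsilon)$ against disturbance-action policies. If a bound on the perturbations is known, $1/\varepsilon$ improves to $\log(1/\varepsilon)$. These results also hold for known time-varying systems. Every term is necessary. In particular, on every time-invariant system with a nonzero input matrix, the exact ratio $\alpha^*$ forces linear regret.
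\end{abstract}

\section{Introduction}

An online controller can be judged in two ways. Regret is the difference between its cost and that of the best policy in a fixed class. The competitive ratio is the worst-case quotient of its cost by $\OPT$, the cost of the best input sequence chosen with full knowledge of the perturbations.

Goel, Agarwal, Singh and Hazan \cite{GASH} showed that one controller can do well in both senses. For a known linear time-invariant (LTI) system with perturbations bounded by $W$, they obtain regret $R_T=O(W^2\,\mathrm{polylog}\,T)$ and cost at most $\alpha^*\OPT+R_T$. The additive term matters. It grows with $T$, and since $\OPT$ can be far smaller than $W^2$, the inequality does not bound the competitive ratio itself.

In this paper we remove the additive term and find the exact order of the resulting trade-off. For any $\varepsilon\in(0,1]$, our controllers have cost at most
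\[
\alpha^*\OPT+\varepsilon\min\{\OPT,\ \max_t\|w_t\|^2\}.
\]
The price in regret is $\Theta(1/\varepsilon)$ if this must hold for all perturbations, and $\Theta(\log(1/\varepsilon))$ if it must hold only below a known bound, until the regret becomes linear in $T$. In the setting of \cite{GASH}, an efficient controller therefore has ratio $\alpha^*+T^{-10}$ and regret $O(W^2\log^2T)$.

The main difficulty is that a controller which has left the competitive policy in order to learn can be hit by an arbitrarily large perturbation. It may only move as far as its savings so far can insure. We achieve this by averaging about $1/\varepsilon$ learners that leave the competitive policy at staggered thresholds. We also construct an optimal competitive policy with geometrically decaying memory. This removes a stability assumption of \cite{GASH} and extends the result to known time-varying systems, a case left open there.

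\subsection{Related work}

{\bf Regret in online control.} Disturbance-action control with adversarial perturbations is due to \cite{ABHKS}. For known quadratic costs, \cite{FS} gave an efficient algorithm with regret $O(\log^3T)$, and \cite{Sim} obtained polylogarithmic regret for general strongly convex costs.

The closest recent work is by Xu \cite{Xu}. For known LTI systems and strongly convex costs, he shows that tracking an exponentially weighted average of $N$ trajectories has regret $O(\log N)$. He also gives a version with a prior, and deduces $O(\log T)$ regret against linear policies by an inefficient covering argument. Lemma~\ref{lem:mix} below is a variant of his result, and the $\log T$ upper bound for linear policies is his. His bounds assume known bounds on the perturbations and on the distances between trajectories. With a skewed prior they would give much of Theorem~\ref{thm:main}(ii) for stable policies on LTI systems. To our knowledge, Theorem~\ref{thm:main}(i), the trade-off lower bounds, the time-varying guarantees and the tight efficient $\log^2T$ rate are new.

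{\bf Competitive control.} Goel and Hassibi \cite{GH} reduced competitive control, in finite and infinite horizon, to $H_\infty$ control. Sabag, Lale and Hassibi \cite{SLH} found the optimal ratio and an optimal controller explicitly for infinite-horizon LTI systems. Theorem~\ref{thm:cr} is a time-varying counterpart with a quantitative decay rate. Both papers define the ratio without a pointwise bound on the perturbations, as in Theorem~\ref{thm:main}(i).

{\bf Online learning with a baseline.} Combining low regret with almost no loss against one distinguished expert was studied in \cite{EKMW,KP,SNL}, for bounded losses without state. We borrow from this work the ideas of favouring the baseline at the start and leaving it gradually. Our efficient learner uses the log-determinant argument of \cite{HAK}.

{\bf Simultaneous bounds on competitive ratio and regret.} The two goals are incompatible in online convex optimization with switching costs \cite{ABL}, but can be combined for metrical task systems \cite{DM}. Our results quantify the conflict in linear-quadratic control.

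\section{Preliminaries}

A learner controls the system
\[
x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad x_1=0,\quad x_t\in\mathbb R^m,\quad u_t\in\mathbb R^n,
\]
for $T\ge2$ rounds. It pays $J=\sum_{t=1}^Tc_t$, where $c_t=x_t^\top Q_tx_t+u_t^\top R_tu_t$. We assume $\mu I\preceq Q_t,R_t\preceq\beta I$ and $\|A_t\|,\|B_t\|\le\kappa$, with $\kappa\ge1$. Except in Section~\ref{sec:unk}, the horizon and all matrices are known in advance.

The perturbations are arbitrary, with $w_t=0$ for $t\le0$. Since $w_T$ affects no cost, we put $\wi=\max_{t<T}\|w_t\|$. We call $w$ \emph{$W$-bounded} if $\wi\le W$. We write $\|x\|_E^2=x^\top Ex$.

\subsection{Policy classes}

A policy is a map from $w_{1:t-1}$ to $u_t$ for each $t$. The learner can recover past perturbations from the states, and so can simulate any policy.

Let $0<\gamma\le1/2$. A sequence of gains $(K_t)$ is \emph{$(\kappa,\gamma)$-stable} if $\|K_t\|\le\kappa$ and every product of $i$ consecutive matrices $A_t+B_tK_t$ has norm at most $\kappa(1-\gamma)^i$. The strongly stable gains of \cite{GASH} have this property.

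\begin{assumption}
A $(\kappa,\gamma)$-stable sequence $(\mathbb K_t)$ is given. For an LTI system it is constant.
\end{assumption}

We use two benchmark classes.
\begin{enumerate}
\item $\K$ consists of the linear policies $u_t=Kx_t$ with $K$ constant and $(\kappa,\gamma)$-stable.
\item $\M$ consists of the disturbance-action (DAC) policies $u_t=\mathbb K_tx_t+\sum_{i=1}^HM^{[i-1]}w_{t-i}$ with $\|M^{[i]}\|\le\theta(1-\gamma)^i$. We take $\theta\ge2\kappa^2$ and $H\ge\gamma^{-1}\log T$. Upper bounds pass to smaller classes.
\end{enumerate}
In the upper bounds, $C$ denotes a quantity bounded by a polynomial in $\kappa,\gamma^{-1},\beta,\mu^{-1},\theta$. It may change from line to line.

\subsection{Performance measures}

Let $\OPT$ be the least cost of any input sequence on $w$.

{\bf Competitive ratio.} A learner $\A$ is \emph{$\alpha$-competitive} if $J(\A)\le\alpha\,\OPT$ for every $w$. The least achievable $\alpha$ is $\alpha_T^*$. For LTI systems, $\alpha_T^*\le\alpha^*:=\lim_T\alpha_T^*$ (Lemma~\ref{lem:limit}).

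{\bf Regret.} On a given $w$, the regret against a class $\Pi$ is $\Reg_\Pi(\A)=J(\A)-\inf_{\pi\in\Pi}J(\pi)$.

Applying $w_t=x_{t+1}-A_tx_t-B_tu_t$ to the optimal trajectory gives
\begin{equation}\label{eq:wopt}
\wi^2\le(3\kappa^2/\mu)\,\OPT .
\end{equation}

\subsection{Characterization of the offline optimum}

Set $P_{T+1}=0$ and run the Riccati recursion
\[
S_t=R_t+B_t^\top P_{t+1}B_t,\quad K_t^\star=-S_t^{-1}B_t^\top P_{t+1}A_t,\quad P_t=Q_t+A_t^\top P_{t+1}A_t-K_t^{\star\top}S_tK_t^\star .
\]
Comparison with the cost of $(\mathbb K_t)$ shows $\mu I\preceq P_t\preceq\Gamma I$ for $t\le T$, where $\Gamma=2\beta\kappa^4/\gamma$. Define
\begin{gather*}
q_t=S_t^{1/2}(u_t-K_t^\star x_t),\qquad y_t=P_{t+1}^{1/2}(A_tx_t+B_tu_t),\qquad \omega_t=P_{t+1}^{1/2}w_t,\\
F_t=P_{t+1}^{1/2}(A_t+B_tK_t^\star)P_t^{-1/2},\qquad G_t=P_{t+1}^{1/2}B_tS_t^{-1/2},\qquad \Phi_{t,j}=F_t\cdots F_{j+1},
\end{gather*}
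with $\Phi_{t,t}=I$. Choosing $u_t$ is equivalent to choosing $q_t$, so we describe a policy by its sequence $q$. Completing the square shows that, for every pair $(x_t,u_t)$,
\begin{equation}\label{eq:step}
c_t+\|y_t\|^2=\|x_t\|_{P_t}^2+\|q_t\|^2,\qquad y_t=F_tP_t^{1/2}x_t+G_tq_t .
\end{equation}
Since also $\|y_t\|^2\le(2\kappa^2\Gamma/\mu)c_t$, we get
\begin{equation}\label{eq:rho}
\|[F_t\ \ G_t]\|\le\rho:=1-1/\tau,\qquad \tau:=6\kappa^2\Gamma/\mu\ge6 .
\end{equation}
Sum \eqref{eq:step} using $P_{t+1}^{1/2}x_{t+1}=y_t+\omega_t$ and $y_T=\omega_T=0$. This gives
\begin{equation}\label{eq:J}
J=\sum_t\big(\|q_t\|^2+2\ip{\omega_t}{y_t}+\|\omega_t\|^2\big),\qquad y_t=\sum_{j<t}\Phi_{t,j}\omega_j+\sum_{j\le t}\Phi_{t,j}G_jq_j .
\end{equation}
Completing the square in $q$ yields the advantage decomposition of \cite{FS}:
\begin{equation}\label{eq:adv}
J=\OPT+\sum_t\|q_t-q_t^*\|^2,\qquad q_t^*=-G_t^\top\lambda_t,\qquad \lambda_t=\sum_{j\ge t}\Phi_{j,t}^\top\omega_j .
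\end{equation}

\subsection{Low-regret algorithms}\label{sec:mix}

Fix an interval $I=[a,b]$ and a \emph{scale} $W>0$ such that $\|w_t\|\le W$ for $t<b$. Put
\[
D=\tau^{3/2}\Gamma^{1/2}W,\qquad \eta=1/(64\tau D^2).
\]
Let $\tilde\omega_t=\omega_t$ for $t<b$ and $\tilde\omega_b=0$. Define the truncated targets and their loss by
\[
q_t^I=-G_t^\top\sum_{j=t}^b\Phi_{j,t}^\top\tilde\omega_j,\qquad L_I(q)=\sum_{t\in I}\|q_t-q_t^I\|^2 .
\]
Then $\|q_t^I\|\le D$. Moreover $L_I(q)-L_I(0)=\sum_{t\in I}\ell_t(q)$, where
\[
\ell_t(q)=\|q_t\|^2+2\ip{\tilde\omega_t}{z_t(q)},\qquad z_t(q)=\sum_{j=a}^t\Phi_{t,j}G_jq_j .
\]
Given finitely many policies $q^i$ and a prior $p_a$, the procedure \textsc{Mix} plays $q_t=\sum_ip_t(i)q_t^i$ and updates $p_{t+1}(i)\propto p_t(i)e^{-\eta\ell_t(q^i)}$. It does not need to know $b$, because $p_{b+1}$ appears only in the analysis.

\begin{lemma}[after \cite{Xu}]\label{lem:mix}
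If $\|q_t^i\|\le D$ for all $i$ and $t\in I$, then \textsc{Mix} satisfies
\[
L_I(q)\le-\frac1\eta\log\sum_ip_a(i)e^{-\eta L_I(q^i)}\qquad\text{and}\qquad e^{-1/(2\tau)}\le\frac{p_{t+1}(i)}{p_t(i)}\le e^{1/(2\tau)} .
\]
\end{lemma}

We will use twice that $e^{1/(2\tau)}\le2$ and $\rho e^{1/(2\tau)}\le1-1/(2\tau)$.

\section{Statement of results}

\subsection{Main Result}

We first describe the competitive policy. Let $Z_0=0$ and $Z_t=F_tZ_{t-1}F_t^\top+G_tG_t^\top$.

\begin{theorem}[An optimal competitive policy with decaying memory]\label{thm:cr}
We have $\alpha_T^*=(1-\max_t\|Z_t\|)^{-1}\le\tau$, and no smaller ratio is possible on $W$-bounded sequences, for any $W>0$. The ratio is attained by a linear policy $\pi_0$ with an $m$-dimensional internal state that satisfies
\[
\|q_t^0\|\le(\tau\Gamma)^{1/2}\sum_{j<t}\rho^{t-j}\|w_j\| .
\]
\end{theorem}

This takes the place of the DAC approximation theorem of \cite{GASH}. There the decay rate comes from an assumption on the competitive controller. Here it follows from stabilizability of the system.

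Our main theorem says that any policy, and more generally the best of finitely many, can be followed while keeping an almost optimal ratio. The policies may be nonlinear or unstable, and may themselves be learning algorithms.

\begin{theorem}[Strict competitiveness at optimal price]\label{thm:main}
Let $\Pi$ be a finite set of policies and let $\varepsilon\in(0,1]$. Consider the guarantee
\begin{equation}\label{eq:goal}
J(\A)\le\alpha_T^*\,\OPT+\varepsilon\min\{\OPT,\wi^2\}.
\end{equation}
\begin{enumerate}
\item[(i)] There is a deterministic learner, given no bound on $w$, that on every $w$ satisfies \eqref{eq:goal} and
\[\Reg_\Pi(\A)\le C\wi^2\big(\log|\Pi|+1/\varepsilon\big).\]
\item[(ii)] There is a deterministic learner, given $W$, that on every $W$-bounded $w$ satisfies \eqref{eq:goal} and
\[\Reg_\Pi(\A)\le CW^2\big(\log|\Pi|+\log(2/\varepsilon)\big).\]
\end{enumerate}
\end{theorem}

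The proof is in Section~\ref{sec:proof}.

\subsection{Best-of-Both-Worlds in Known Systems}

\begin{theorem}[Best-of-both-worlds without an additive term]\label{thm:known}
For every $\varepsilon\in(0,1]$ there is a learner that on every $w$ satisfies \eqref{eq:goal} and
\[
\Reg_\K\le C\wi^2\,(mn\log T+1/\varepsilon),\qquad \Reg_\M\le C\wi^2\,(mn\log^2T+1/\varepsilon).
\]
For $W$-bounded sequences with $W$ known, the regret bounds hold with $W$ in place of $\wi$ and $\log(2/\varepsilon)$ in place of $1/\varepsilon$.

In both cases, \eqref{eq:goal} and the bound for $\M$ are achieved by an efficient learner. Per round it uses $\mathrm{poly}(m,n,\gamma^{-1},\log T)$ amortized operations and one convex program of that size, plus $C/\varepsilon$ operations if $W$ is unknown. For LTI systems, its bound for $\M$ also holds for $\K$.
\end{theorem}

\subsection{Optimality of the Trade-off}

The lower bounds allow randomized learners, whose costs are then taken in expectation. The dependence on $\varepsilon$ is optimal for each individual system.

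\begin{theorem}[The price of competitiveness]\label{thm:lower}
Fix an LTI system with $B\ne0$. Suppose that $\K$ contains a neighbourhood of the infinite-horizon LQR gain, as it does when $\kappa$ is large and $\gamma$ is small enough. There are $c,c'>0$ such that the following holds for all $T$, $W>0$, $\varepsilon\in[0,1]$ and $\Pi\in\{\K,\M\}$.
\begin{enumerate}
\item[(i)] If $\A$ is $(\alpha^*+\varepsilon)$-competitive, then on some $W$-bounded sequence
\[\Reg_\Pi(\A)\ge W^2\big(c\min\{T,1/\varepsilon\}-c'\big).\]
\item[(ii)] If $J(\A)\le(\alpha^*+\varepsilon)\OPT+\varepsilon W^2$ on all $W$-bounded sequences, then on one of them
\[\Reg_\Pi(\A)\ge W^2\big(c\min\{T,\log(1/\varepsilon)\}-c'\big).\]
\end{enumerate}
\end{theorem}

Thus sublinear regret is compatible with the ratio $\alpha^*+\varepsilon_T$ if and only if $T\varepsilon_T\to\infty$. For perturbations with a known bound, the condition is $\varepsilon_T=e^{-o(T)}$. The dependence on $T$ is optimal as well.

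\begin{theorem}[The price of learning]\label{thm:logs}
Let $A=\mathbb K=0$ and $B=Q=R=1$. On $W$-bounded sequences, every learner has worst-case regret $\Omega(W^2\log T)$ against $\K$ and $\Omega(W^2\log^2T)$ against $\M$.
\end{theorem}

\subsection{Best-of-Both-Worlds in Unknown Systems}\label{sec:unk}

For unknown systems, \cite{GASH} obtain an additive term $\tilde O(\sqrt T)$. This term cannot be removed. The proof adapts the construction of Simchowitz and Foster \cite{SF}.

\begin{theorem}[Unknown systems need an additive term]\label{thm:unk}
Consider scalar LTI systems with $Q=R=1$ and $(A,B)\in[\frac14,\frac34]\times[\frac12,\frac32]$. Suppose that a learner, not told $(A,B)$, guarantees $J\le\alpha^*(A,B)\,\OPT+r_T$ on all these systems and all $1$-bounded sequences. Then $r_T=\Omega(\sqrt T)$.
\end{theorem}

\section{Proof of Theorem \ref{thm:main}}\label{sec:proof}

Put $\varepsilon'=\varepsilon/(1+3\kappa^2/\mu)$. By Theorem~\ref{thm:cr} and \eqref{eq:wopt}, the guarantee \eqref{eq:goal} follows from
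\begin{equation}\label{eq:goal2}
J(\A)\le J(\pi_0)+\varepsilon'\wi^2 .
\end{equation}

\paragraph{Epochs.} The scale of round $t$ is the least number $2^k$, $k\in\mathbb Z$, that is at least $\max_{j<t}\|w_j\|$. It is $0$ if this maximum is $0$. Split time into maximal intervals $I_0,\dots,I_r$ of constant scale. Call their scales $0=W_0<\dots<W_r$ and their last rounds $b_0<\dots<b_r=T$. Then $\sum_iW_i\le4\wi$, and $\|w_j\|\le W_i$ for $j<b_i$. The perturbation $w_{b_i}$ that ends an epoch can be arbitrarily large.

Let $D_i$ be the radius $D$ at scale $W_i$. Theorem~\ref{thm:cr} gives $\|q_t^0\|\le D_i$ on $I_i$. On $I_0$ we have $D_0=0$ and $q^{I_0}_t=0$, and every restarted learner below plays $q_t=0$.

For $t\in I_i$ let $o_t=q_t^*-q_t^{I_i}=-G_t^\top\Phi_{b_i,t}^\top\lambda_{b_i}$, so that $\|o_t\|\le\rho^{b_i-t}\|\lambda_{b_i}\|$. We have $\lambda_T=0$ and $\|\lambda_{b_i}\|\le\tau\Gamma^{1/2}W_{i+1}+\rho\|\lambda_{b_{i+1}}\|$. Summing gives
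\begin{equation}\label{eq:out}
\sum_i\|\lambda_{b_i}\|\le C\wi,\qquad \sum_t\|o_t\|\le C\wi .
\end{equation}
By \eqref{eq:adv}, any two sequences $q,q'$ satisfy
\begin{equation}\label{eq:split}
J(q)-J(q')=\sum_i\Big(L_{I_i}(q)-L_{I_i}(q')-2\sum_{t\in I_i}\ip{q_t-q_t'}{o_t}\Big).
\end{equation}
Together, \eqref{eq:out} and \eqref{eq:split} prove the following.

\begin{claim}\label{cl:restart}
If $\|q_t\|,\|q_t'\|\le C\wi$ for all $t$, and $L_{I_i}(q)\le L_{I_i}(q')+dW_i^2$ for all $i$ and some $d\ge0$, then $J(q)\le J(q')+C(d+1)\wi^2$.
\end{claim}

\paragraph{A learner for $\Pi$.} For $\pi\in\Pi\cup\{\pi_0\}$ and $t\in I_i$, let $\bar q_t^\pi$ be the projection of $q_t^\pi$ onto the ball of radius $D_i$, and put $g=q_t^\pi-\bar q_t^\pi$. The ball contains $q_t^{I_i}$, so $\ip{g}{\bar q_t^\pi-q_t^{I_i}}\ge0$. Hence
\[
\|q_t^\pi-q_t^*\|^2\ge\|\bar q_t^\pi-q_t^*\|^2+\|g\|^2-2\ip{g}{o_t}\ge\|\bar q_t^\pi-q_t^*\|^2-\|o_t\|^2 .
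\]
By \eqref{eq:out}, $J(\bar q^\pi)\le J(\pi)+C\wi^2$.

Let $\pi_1$ run \textsc{Mix} on the projected policies, restarting from the uniform prior in each epoch. Then $\|q_t^1\|\le D_i$ on $I_i$. With $d=\log(2|\Pi|)$, Lemma~\ref{lem:mix} and Claim~\ref{cl:restart} give
\begin{equation}\label{eq:pi1}
J(\pi_1)\le J(\pi)+Cd\,\wi^2\qquad\text{for all }\pi\in\Pi\cup\{\pi_0\}.
\end{equation}

\paragraph{Part (ii).} Run \textsc{Mix} once on $I=[1,T]$ at scale $2W$, with prior $(1-\delta,\delta)$ on $(\pi_0,\pi_1)$. Here $L_I=J-\OPT$. Lemma~\ref{lem:mix}, Jensen's inequality and \eqref{eq:pi1} give
\[
J(\A)\le(1-\delta)J(\pi_0)+\delta J(\pi_1)\le J(\pi_0)+C\delta d\,\wi^2 .
\]
So \eqref{eq:goal2} holds for $\delta=\min\{1/2,\varepsilon'/(Cd)\}$. The lemma also gives $J(\A)\le J(\pi_1)+CW^2\log(1/\delta)$. Combined with \eqref{eq:pi1}, this is the regret bound.

\paragraph{Part (i).} For $k=1,\dots,N$, let $q^{(k)}$ run \textsc{Mix} on $(\pi_0,\pi_1)$, restarting in each epoch from the prior proportional to $(1,e^{-k})$. The learner plays
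\[
q_t=\frac1N\sum_{k=1}^Nq_t^{(k)} .
\]
By convexity, $J(\A)\le\frac1N\sum_kJ(q^{(k)})$. Each copy gives $\pi_1$ prior weight at least $e^{-N-1}$. So Lemma~\ref{lem:mix} and Claim~\ref{cl:restart} show
\begin{equation}\label{eq:regN}
J(\A)\le J(\pi_1)+CN\wi^2 .
\end{equation}

We now show that the \emph{total} excess of all $N$ copies over $\pi_0$ is bounded independently of $N$. Fix an epoch $I=[a,b]$ of positive scale, with parameters $D$ and $\eta$. Put
\[
s=\eta\big(L_I(q^0)-L_I(q^1)\big),\qquad h=\|\lambda_b\|/(4D).
\]
Lemma~\ref{lem:mix} gives
\[
\eta\big(L_I(q^{(k)})-L_I(q^0)\big)\le\log(1+e^{-k})-\log(1+e^{s-k})\le e^{-k}-(s-k)_+ .
\]
In copy $k$, the final weight $p_{b+1}$ of $\pi_1$ is at most $\psi_k=\min\{1,e^{s-k}\}$. By the second part of the lemma, its weight at time $t$ is at most $e^{(b+1-t)/(2\tau)}\psi_k$. Therefore
\[
2\sum_{t\in I}\|q_t^{(k)}-q_t^0\|\,\|o_t\|\le4D\psi_k\|\lambda_b\|\sum_{t\le b}e^{(b+1-t)/(2\tau)}\rho^{b-t}\le16\tau D\psi_k\|\lambda_b\|=\frac{h\psi_k}{\eta}.
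\]
So in \eqref{eq:split} this epoch contributes at most $\eta^{-1}\big(e^{-k}+h\psi_k-(s-k)_+\big)$ to $J(q^{(k)})-J(\pi_0)$.

Sum $h\psi_k-(s-k)_+$ over $k$ in three ranges.
\begin{itemize}
\item The terms with $s-k\le0$ form a geometric series of total at most $2h$.
\item There are at most $h+1$ terms with $0<s-k\le h$, and each is at most $h$.
\item The terms with $s-k>h$ are negative. These copies have saved enough to pay for the perturbations that follow.
\end{itemize}
The contribution of the epoch, summed over all copies, is therefore at most
\[
\eta^{-1}(1+3h+h^2)\le3\eta^{-1}(1+h^2)=192\tau D^2+12\tau\|\lambda_b\|^2 .
\]
The epoch $I_0$ contributes nothing. Summing over epochs with \eqref{eq:out} gives $J(\A)\le J(\pi_0)+C\wi^2/N$. Taking $N=\lceil C/\varepsilon'\rceil$ proves \eqref{eq:goal2}. The regret bound follows from \eqref{eq:pi1} and \eqref{eq:regN}. \qed

\section{Conclusions, Open Problems and Limitations}

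For known linear systems, low regret can be combined with a true competitive ratio of $\alpha^*+\varepsilon$. The extra regret is of order $1/\varepsilon$ in general and $\log(1/\varepsilon)$ under a known perturbation bound, and neither order can be improved.

Our constants depend polynomially on $\mu^{-1}$, like the polylogarithmic bound of \cite{GASH}, and we have not optimized them. Time-varying matrices must be known in advance. The $O(\log T)$ bound against $\K$ uses a net of size $T^{O(mn)}$, and we do not know how to attain it in time polynomial in the dimension. Nonlinear dynamics are not treated here.

\appendix
\section{Appendix Layout}

Appendix~\ref{app:tools} proves the two results used in Section~\ref{sec:proof}. Appendix~\ref{app:known} proves Theorem~\ref{thm:known}. Appendices~\ref{app:lower} and~\ref{app:unk} prove the lower bounds.

\section{Proofs of results supporting Theorem \ref{thm:main}}\label{app:tools}

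\begin{proof}[Proof of Lemma~\ref{lem:mix}]
As in \cite{HZC,Xu}, the gain from averaging pays for the error terms. We have $\|z_t(q^i)\|\le\tau D$ and $\|\tilde\omega_t\|\le D/\tau$, so $\ell_t(q^i)\in[-2D^2,3D^2]$. Since $5\eta D^2\le1/(2\tau)$, the bound on $p_{t+1}/p_t$ follows.

Write $\E_t$ for the mean over $i\sim p_t$. Let $v_t^2$, $\sigma_t^2$ and $h_t^2$ be the variances under $p_t$ of $q_t^i$, $z_t(q^i)$ and $\ell_t(q^i)$. Put $V^2=\sum_tv_t^2$.

The variance of $z_{t-1}(q^i)$ under $p_t$ is at most $e^{1/(2\tau)}\sigma_{t-1}^2$. From $z_t=F_tz_{t-1}+G_tq_t$ we get $\sigma_t\le(1-\frac1{2\tau})\sigma_{t-1}+v_t$, and hence $\|\sigma\|_2\le2\tau V$. Also $h_t\le2Dv_t+2(D/\tau)\sigma_t$, so $\|h\|_2\le6DV$.

The inequality $e^x\le1+x+x^2$ for $|x|\le1$ gives $\E_t\ell_t(q^i)\le-\eta^{-1}\log\E_te^{-\eta\ell_t(q^i)}+\eta h_t^2$. The logarithms telescope, so
\begin{equation}\label{eq:tel}
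\sum_t\E_t\ell_t(q^i)\le-\frac1\eta\log\E_a e^{-\eta\sum_t\ell_t(q^i)}+36\eta D^2V^2 .
\end{equation}

Let $e_t=z_t(q)-\E_tz_t(q^i)$. Then
\[
\ell_t(q)=\E_t\ell_t(q^i)-v_t^2+2\ip{\tilde\omega_t}{e_t}.
\]
We have $e_a=0$ and $e_{t+1}=F_{t+1}(e_t+\Delta_t)$, where $\Delta_t=(\E_t-\E_{t+1})z_t(q^i)$. The ratio $p_{t+1}(i)/p_t(i)$ has mean one, and is a $2\eta$-Lipschitz function of $\ell_t(q^i)$ on the range of these losses. By Cauchy--Schwarz, $\|\Delta_t\|\le2\eta h_t\sigma_t$. Thus
\[
2\sum_t\ip{\tilde\omega_t}{e_t}\le2D\sum_t\|\Delta_t\|\le48\tau\eta D^2V^2 .
\]
Since $(36+48\tau)\eta D^2\le1$, the term $-V^2$ cancels this error and the one in \eqref{eq:tel}. Adding $L_I(0)$ to both sides finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:cr}]
By \eqref{eq:rho} and induction, $\|Z_t\|\le\rho^2$. Hence $\alpha:=(1-\max_t\|Z_t\|)^{-1}\le\tau$.

Taking $q=0$ in \eqref{eq:adv} gives $\OPT=J(0)-\sum_t\|q_t^*\|^2$. Expand this using $Z_t=\sum_{j\le t}\Phi_{t,j}G_jG_j^\top\Phi_{t,j}^\top$:
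\begin{equation}\label{eq:opt}
\OPT=\sum_t\omega_t^\top(I-Z_t)\omega_t+2\sum_{j<t}\omega_t^\top\Phi_{t,j}(I-Z_j)\omega_j .
\end{equation}
If $\alpha=1$, then all $G_t$ vanish and $q=0$ is optimal offline. So assume $\alpha>1$.

\emph{Lower bound.} Choose $t$ maximizing $\|Z_t\|$. Since $Z_T=0$, we have $t<T$. Use a single perturbation, at time $t$, such that $\omega_t$ is a top eigenvector of $Z_t$ of any positive length. A policy with finite ratio has zero cost on $w=0$, so it plays $q_1=\dots=q_t=0$. Then \eqref{eq:adv} and \eqref{eq:opt} give $J\ge\OPT+\omega_t^\top Z_t\omega_t=\alpha\,\OPT$.

\emph{The policy.} Put $E_t=(\alpha-1)I-\alpha Z_t$ and $\Sigma_t=E_t+G_tG_t^\top$. Then $0\preceq E_t\preceq(\alpha-1)I$, and the recursion for $Z_t$ gives
\[
\Sigma_t=F_tE_{t-1}F_t^\top+(\alpha-1)(I-F_tF_t^\top-G_tG_t^\top).
\]
The last term is $\succeq(\alpha-1)(1-\rho^2)I$, while $F_tE_{t-1}F_t^\top\preceq(\alpha-1)\rho^2I$. So $\Sigma_t\succ0$ and $F_tE_{t-1}F_t^\top\preceq\rho^2\Sigma_t$. Define $\pi_0$ by
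\[
\xi_1=0,\qquad \xi_t=\Sigma_t^{-1}F_tE_{t-1}(\xi_{t-1}+\omega_{t-1}),\qquad q_t^0=G_t^\top\xi_t .
\]
The matrix inequality just proved implies
\begin{equation}\label{eq:contr}
\|\xi_t\|_{\Sigma_t}\le\rho\,\|\xi_{t-1}+\omega_{t-1}\|_{E_{t-1}} .
\end{equation}
The right side is at most $\rho\big(\|\xi_{t-1}\|_{\Sigma_{t-1}}+(\tau\Gamma)^{1/2}\|w_{t-1}\|\big)$. Since $\|q_t^0\|\le\|\xi_t\|_{\Sigma_t}$, the decay bound follows.

\emph{Its ratio.} By \eqref{eq:J} and \eqref{eq:opt},
\[
\alpha\,\OPT-J(\pi_0)=\sum_t\big(\|\omega_t\|_{E_t}^2+2\ip{\omega_t}{d_t}-\|q_t^0\|^2\big),
\]
where $d_1=0$ and $d_t=F_t(d_{t-1}+E_{t-1}\omega_{t-1})-G_tq_t^0$. By induction, $d_t=\Sigma_t\xi_t-G_tG_t^\top\xi_t=E_t\xi_t$. The sum therefore equals $\sum_t\big(\|\xi_t+\omega_t\|_{E_t}^2-\|\xi_t\|_{\Sigma_t}^2\big)$, which is nonnegative by \eqref{eq:contr}.
\end{proof}

\section{Proofs for known systems}\label{app:known}

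\begin{lemma}\label{lem:dac}
There is an efficient policy $\pi_\M$ with $\Reg_\M(\pi_\M)\le Cmn\wi^2\log^2T$ on every $w$. For LTI systems, $\inf_\M J\le\inf_\K J+C\wi^2$.
\end{lemma}

\begin{proof}
Let $h=\lceil\gamma^{-1}\log T\rceil$. States and inputs of DAC policies have norm at most $C\wi$. Deleting the lags beyond $h$ changes them by at most $C\wi/T$, and so changes $J$ by at most $C\wi^2$. In an LTI system, $K\in\K$ is the infinite-memory DAC with $M^{[i]}=(K-\mathbb K)(A+BK)^i$, as in \cite{ABHKS}. This proves the second statement, and lets us assume $H=h$ in the first.

View $M$ as a vector in $\mathbb R^{mnh}$, with $\|M\|^2\le Cn$ on the feasible set. Then $q_t^M$ is affine in $M$. Call its linear part $Y_t$. Fix an epoch $I=[a,b]$ of scale $W>0$. On $I$ we have $\|Y_t\|\le C\sqrt h\,W$. We also have $\|q_t^M\|\le D'$ and $\|\tilde\omega_t\|\le D'/\tau$ for some $D'=CW$. The linear part of $z_t(q^M)$ is $X_t=F_tX_{t-1}+G_tY_t$, with $X_{a-1}=0$.

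Put $f_t(M)=\ell_t(q^M)$. The policy plays $q_t=q_t^{M_t}$, where $M_t$ minimizes
\[
W^2\|M\|^2+\sum_{j=a}^{t-1}f_j(M)
\]
over the feasible set. The objective defining $M_{t+1}$ has Hessian $2\Lambda_t$, where $\Lambda_t=W^2I+\sum_{j=a}^tY_j^\top Y_j$. Let
\[
v_t=\|Y_t\Lambda_t^{-1/2}\|,\qquad \sigma_t=\|X_t\Lambda_t^{-1/2}\|,\qquad g_t=D'(v_t+\sigma_t/\tau),\qquad V=\|v\|_2 .
\]
Since $\Lambda_t$ increases, $\sigma_t\le\rho\sigma_{t-1}+v_t$. Hence $\|\sigma\|_2\le\tau V$ and $\|g\|_2\le2D'V$.

We have $\|\nabla f_t(M_t)\|_{\Lambda_t^{-1}}\le2g_t$. The optimality conditions for $M_t$ and $M_{t+1}$ give
\[
2\|M_t-M_{t+1}\|^2_{\Lambda_t}\le\ip{\nabla f_t(M_t)}{M_t-M_{t+1}},
\]
so $\|M_t-M_{t+1}\|_{\Lambda_t}\le g_t$. By the be-the-leader inequality, for every feasible $M$,
\[
\sum_t\big(f_t(M_t)-f_t(M)\big)\le W^2\|M\|^2+\sum_t\big(f_t(M_t)-f_t(M_{t+1})\big)\le CnW^2+8D'^2V^2 .
\]
The error $e_t=z_t(q)-z_t(q^{M_t})$ obeys $e_a=0$ and $e_{t+1}=F_{t+1}\big(e_t+X_t(M_t-M_{t+1})\big)$. Therefore
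\[
\sum_t\big(\ell_t(q)-f_t(M_t)\big)=2\sum_t\ip{\tilde\omega_t}{e_t}\le2D'\sum_t\sigma_tg_t\le4\tau D'^2V^2 .
\]
Finally,
\[
V^2\le\sum_t\mathrm{tr}\big(\Lambda_t^{-1}(\Lambda_t-\Lambda_{t-1})\big)\le\log\det(\Lambda_b/W^2)\le mnh\log(1+ChT).
\]
So $L_I(q)\le L_I(q^M)+CmnW^2\log^2T$ in each epoch, and Claim~\ref{cl:restart} applies.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:known}]
For $K,K'\in\K$, the difference of the two state sequences follows the closed loop of $K$, driven by $B_t(K-K')x_t^{K'}$. Hence $|J(K)-J(K')|\le CT\wi^2\|K-K'\|$. By a volume argument, $\K$ contains a $1/T$-net of size at most $(1+2\kappa T)^{mn}$. Apply Theorem~\ref{thm:main} to this net together with $\pi_\M$.

For the efficient learner, take $\Pi=\{\pi_\M\}$. The matrices defining $\pi_0$ are computed in $T\cdot\mathrm{poly}(m,n)$ operations, and all other quantities are updated recursively. The $N$ copies in part (i) share one running loss difference, so they cost $O(N)$ operations per round.
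\end{proof}

\section{Proofs of the lower bounds}\label{app:lower}

From now on the system is LTI. The constants $c,C>0$ may depend on the system and the classes, but not on $T$, $W$ or $\varepsilon$.

Let $P$ be the infinite-horizon Riccati solution, and define $K_\infty,S,F,G$ from it as before. Then \eqref{eq:step} and \eqref{eq:rho} hold for these matrices. Let $Z$ solve $Z=FZF^\top+GG^\top$.

\begin{lemma}\label{lem:limit}
We have $\|P_{t+1}-P\|+\|F_t-F\|+\|Z_t-Z\|\le C\delta_t$, where $\delta_t=e^{-ct}+e^{-c(T-t)}$. Moreover $\alpha_T^*\le\alpha^*=(1-\|Z\|)^{-1}$.
\end{lemma}

\begin{proof}
Following the gains $K_j^\star$ until time $T$ and $K_\infty$ afterwards shows $0\preceq P-P_t\preceq C\rho^{2(T-t)}I$. So $K_t^\star,F_t,G_t$ are within $Ce^{-c(T-t)}$ of their limits. It follows that $\|Z_t-Z\|\le\rho^2\|Z_{t-1}-Z\|+Ce^{-c(T-t)}$, which gives the first statement.

Summing \eqref{eq:step} along unperturbed trajectories shows
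\[
\|Z_t\|=\max_{q_{1:t}\ne0}\frac{\|y_t\|^2}{\sum_{j\le t}\|q_j\|^2}=\max_{u_{1:t}\ne0}\frac{\|x_{t+1}\|_{P_{t+1}}^2}{\sum_{j\le t}c_j+\|x_{t+1}\|_{P_{t+1}}^2}.
\]
Replacing $P_{t+1}$ by $P$ can only increase the right side. By the same identity for $P$, it then equals $\|\sum_{k<t}F^kGG^\top(F^\top)^k\|\le\|Z\|$. Hence $\max_t\|Z_t\|$ is at most $\|Z\|$, and it converges to $\|Z\|$ by the first statement. Now apply Theorem~\ref{thm:cr}.
\end{proof}

Let $\phi$ be a unit top eigenvector of $Z$, and let $v$ be the positive multiple of $P^{-1/2}\phi$ of norm $W$. Take $w_t=\chi_tv$ on an interval $I$, and $w_t=0$ elsewhere. Here the $\chi_t$ are independent and bounded, with mean zero and variance $\sigma^2$. The cross terms in \eqref{eq:J} and \eqref{eq:opt} have mean zero. So every learner with finite expected cost satisfies
\begin{equation}\label{eq:key}
\E\sum_t\|q_t\|^2\le\E[J-\alpha^*\OPT]+C\sigma^2W^2\sum_{t\in I}\delta_t,\qquad \E\,\OPT\le C\sigma^2W^2|I| .
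\end{equation}
Thus a learner with a nearly optimal ratio must stay close to LQR on these inputs.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
By Lemma~\ref{lem:dac} it suffices to treat $\K$. Let $I$ consist of the $N$ rounds starting at $\lceil T/3\rceil$, where $2\le N\le T/3$. Let $w^+$ be the sequence with $\chi_t=1$ throughout $I$.

\emph{A linear policy beats LQR on $w^+$.} Put $f=(I-F^\top)^{-1}\phi$ and $g=G^\top f$. The equation for $Z$ and the identity $F^\top f=f-\phi$ give
\[
\|g\|^2=f^\top Zf-(f-\phi)^\top Z(f-\phi)=\|Z\|\big(2\ip{\phi}{f}-1\big)=\|Z\|\big(\|f\|^2-\|F^\top f\|^2\big).
\]
This is positive, because $B\ne0$ and $\|F\|<1$.

Let $\omega=P^{1/2}v$. Under the constant perturbation $v$ and a constant $q$, the equilibrium $\bar x$ satisfies $P^{1/2}\bar x=(I-F)^{-1}(Gq+\omega)$. By \eqref{eq:step}, its cost per round is
\[
\bar c+\|q\|^2+2\|\omega\|\ip gq,\qquad\text{where }\bar c=2\omega^\top(I-F)^{-1}\omega-\|\omega\|^2 .
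\]
Take $q=-a\|\omega\|g$ for a small fixed $a>0$. Then $\bar x\neq0$, and this equilibrium is that of the gain $K=K_\infty+S^{-1/2}q\bar x^\top/\|\bar x\|^2$. The gain does not depend on $W$, and it lies in $\K$ if $a$ is small enough.

Transients decay geometrically, so on $w^+$ we have $J(K)\le N(\bar c-c_1W^2)+CW^2$ for some $c_1>0$. By \eqref{eq:J} and Lemma~\ref{lem:limit}, the policy $q=0$ has $J(0)\ge N\bar c-CW^2$.

On $w^+$ we also have $\|q^*\|_2\le\tau\Gamma^{1/2}W\sqrt N$, and \eqref{eq:adv} gives $J(\A)\ge J(0)-2\|q\|_2\|q^*\|_2$. Hence there is $\zeta>0$ such that
\begin{equation}\label{eq:stuck}
\E\big[\|q\|_2^2\mid w^+\big]\le\zeta W^2N\quad\Longrightarrow\quad\Reg_\K(\A)\ge c_1W^2N/2-CW^2\ \text{ on }w^+ .
\end{equation}

\emph{The learner stays close to LQR.} Under the hypothesis of either part, and for $\sigma^2\ge1$, \eqref{eq:key} gives
\[
\E\big[\|q\|_2^2\mid w^+\big]\le\frac{C\sigma^2(\varepsilon+e^{-cT})}{\Pr(w^+)}\,W^2N .
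\]
For (i), let $\chi_t=1$ with probability $1-1/N$, and $\chi_t=-(N-1)$ otherwise. Then $\sigma^2=N-1$ and $\Pr(w^+)\ge1/4$. So \eqref{eq:stuck} applies with $N=\lfloor c\min\{T,1/\varepsilon\}\rfloor$.

For (ii), let the $\chi_t$ be uniform signs. Then $\sigma^2=1$ and $\Pr(w^+)=2^{-N}$. So \eqref{eq:stuck} applies with $N=\lfloor c\min\{T,\log(1/\varepsilon)\}-C\rfloor$.

If the chosen $N$ is below $2$, the claim holds on $w=0$ once $c'$ is large enough.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:logs}]
We use the standard mutual-information bound for sequential prediction. By scaling, take $W=1$. The cost is
\[
J=\sum_{t<T}\big((u_t+w_t)^2+u_t^2\big)+u_T^2 .
\]
For a filter $b$ with $\sum_i|b_i|\le1/4$, let $u_t^b=\sum_{i\ge1}b_iw_{t-i}$. Let $\mathbb P_b$ be the law of signs $w_1,\dots,w_{T-1}$ with conditional means $-2u_t^b$. Each sign has conditional probability at least $1/4$. Under $\mathbb P_b$,
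\[
\E[J(\A)-J(u^b)]\ge2\sum_{t<T}\E(u_t-u_t^b)^2-1/16 .
\]
Fix the learner's random seed. Let $\hat u_t$ be $u_t$ clipped to $[-1/4,1/4]$, and let $\hat{\mathbb P}$ be the law with conditional means $-2\hat u_t$. Bounding relative entropy by $\chi^2$-divergence in each round gives $\mathrm{KL}(\mathbb P_b\|\hat{\mathbb P})\le\frac{16}3\sum_{t<T}\E(u_t-u_t^b)^2$. For $b$ uniform on a finite set $\mathcal B$ of benchmark policies, the expected regret is therefore at least $\frac38I(b;w)-\frac1{16}$, where $I(b;w)$ is the mutual information.

Let $T$ be large, $\delta=T^{-1/4}$ and $k=\lfloor\frac14\log_4T\rfloor$. Suppose that $\log|\mathcal B|=O(\log^2T)$, and that any two filters in $\mathcal B$ differ by at least $\delta$ in one of their first $k$ coordinates.

Fix two filters, a block of $k+1$ rounds, and any history before the block. Flipping the sign at a lag where the filters differ shows that some pattern of the first $k$ signs makes the two probabilities for the last sign differ by at least $\delta$. This pattern has probability at least $4^{-k}$ under both laws. So each block multiplies the Hellinger affinity by at most $1-4^{-k}\delta^2/2$, and the total affinity is at most $\exp(-cT^{1/4}/\log T)$.

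By a union bound, maximum likelihood recovers $b$ with probability at least $1/2$. Fano's inequality gives $I(b;w)\ge\frac12\log|\mathcal B|-\log2$. It remains to choose $\mathcal B$.
\begin{itemize}
\item For $\K$, take the gains $K\in\delta\mathbb Z\cap[0,1/5]$, whose filters are $b_i=K^i$. Then $\log|\mathcal B|=\Theta(\log T)$.
\item For $\M$, take $b_i\in\delta\mathbb Z\cap[0,T^{-1/8}]$ for $i\le k$, and $b_i=0$ for $i>k$. These filters lie in $\M$ because $(1-\gamma)^k\ge2^{-k}\ge T^{-1/8}$. Then $\log|\mathcal B|=\Theta(\log^2T)$.\qedhere
\end{itemize}
\end{proof}

\section{Proof for unknown systems}\label{app:unk}

\begin{proof}[Proof of Theorem~\ref{thm:unk}]
All constants below are uniform over the family. Let $k_0$ be the LQR gain of the system $(1/2,1)$. For small $\delta\ge0$, let $k_\delta$ and $P_\delta$ be the gain and the Riccati solution of system $\delta$, defined as $(1/2-\delta k_0,\,1+\delta)$.

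The gain $k_0$ has the same closed loop, and the same cost, in all these systems. So $P_\delta\le P_0$ for $\delta$ of either sign, and the smooth function $P_\delta$ has derivative zero at $0$. Differentiating $k=-BP(A+Bk)$ at $\delta=0$ gives $k'(1+P_0)=-P_0(1/2+k_0)$. This is nonzero, since $1/2+k_0=1/(2+2P_0)$. Hence $|k_\delta-k_0|\ge c\delta$ for small $\delta$.

Draw all $w_t$ independently with density $\cos^2(\pi w/2)$ on $[-1,1]$. By \eqref{eq:key}, $\E\sum_tq_t^2\le r_T+C$ in each system. For $t\le T/2$ the gain $K_t^\star$ is within $Ce^{-cT}$ of its limit, and $\E\sum_tx_t^2\le CT+r_T$. So in system $\delta$,
\[
\E\,U_\delta\le r:=C(r_T+1),\qquad\text{where }U_\delta=\sum_{t\le T/2}(u_t-k_\delta x_t)^2 .
\]
Given the past, $|x_{t+1}|\ge1/4$ with probability at least $1/2$. For large $T$, the event
\[
\mathcal E=\Big\{U_0\le20r,\ \sum_{t\le T/2}x_t^2\ge cT\Big\}
\]
therefore has probability at least $0.9$ in system $0$.

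Stop the experiment just before the first input that would make the running sum $U_0$ exceed $20r$. The event $\mathcal E$ is determined by the stopped history and the learner's seed. Given the same history, the laws of the next state in systems $0$ and $\delta$ are translates by $\delta(u_t-k_0x_t)$. The square root of the density is Lipschitz and compactly supported, so their Hellinger affinity is at least $1-C\delta^2(u_t-k_0x_t)^2$.

By backward induction, the two stopped experiments have affinity at least $1-20C\delta^2r$. For $\delta=c/\sqrt r$ with $c$ small, their total variation distance is at most $0.4$. So $\mathcal E$ has probability at least $1/2$ in system $\delta$. In that system $U_\delta\le4r$ with probability at least $3/4$, so the two events intersect. On the intersection,
\[
cT\,|k_\delta-k_0|^2\le2U_0+2U_\delta\le48r .
\]
Thus $r^2\ge cT$, and $r_T=\Omega(\sqrt T)$.
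\end{proof}

\end{document}
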